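\documentclass[11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,xspace}
\newcommand{\flc}{\textit{FLCC}\xspace}
\newcommand{\fls}{\textit{FLSC}\xspace}
\newcommand{\paths}{\mathcal{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}

\title{Facility Location for Congesting Commuters:\\ Short Proofs of Two Approximation Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In Facility Location for Congesting Commuters, demands travel to open facilities over edges whose cost $\ell_e(x)$ per unit depends on their load $x$. Lianeas, Mertzanidis and Nikolidaki gave a randomized $O(\log|S|)$-approximation, where $S$ is the set of sources, for undirected networks with a common opening cost in which every $\ell_e$ is nonincreasing and every $x\ell_e(x)$ is nondecreasing and concave. We give a short, self-contained proof of this result. We merge two closest demands at a time, as Held and Perner do for the Cost-Distance problem, and bound each merge by one counting argument. The proof needs no structure theorem for optimal flows, no matchings and no linear program. We also reprove and speed up the additive approximation scheme of Lianeas et al.\ for selfish commuters on directed single-source networks with nondecreasing Lipschitz costs, which outputs an approximate equilibrium. There, rounding a flow replaces the approximate Carath\'eodory theorem.
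\end{abstract}

\section{Introduction}

A Facility Location problem trades the cost of opening facilities against the cost of reaching them. When the agents share a network, as they do in a Congestion Game, what one of them pays on an edge depends on how many others use it. The cost may rise with the load, as on a road, or fall with it, as when users share the expense of a link.

Lianeas, Mertzanidis and Nikolidaki \cite{LMN} defined two problems that capture this. In Facility Location for Congesting Commuters (\flc) a planner chooses both the facilities and the routes. In Facility Location for Selfish Commuters (\fls) the routes must form an equilibrium. With nonincreasing costs, \flc generalizes the Cost-Distance problem of Meyerson, Munagala and Plotkin \cite{MMP}. The main theorem of \cite{LMN}, their Theorem~5, extends the logarithmic guarantee known for that problem.

\smallskip
\noindent\textbf{Contribution:}
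Our main contribution is a simpler proof of that theorem (Section~\ref{sec:dec}). The assumptions are those of \cite{LMN}: the network is undirected, all facilities have the same opening cost, each $\ell_e$ is nonincreasing, and each $x\ell_e(x)$ is nondecreasing and concave. We obtain expected ratio $8H_{|S|}=O(\log|S|)$, where $S$ is the set of sources and $H_j=1+\frac12+\dots+\frac1j$ (Theorem~\ref{thm:main}).

The proof rests on one observation. Suppose that $j$ demands travel to $k<j$ facilities along arbitrary paths, and that moving any demand to any other costs at least $\delta$. Then no two demands can reach a common node while both have paid less than $\delta/2$. So all but $k$ of them pay $\delta/2$ on edges that they hardly share, and the routing costs at least $(j-k)\delta/4$. Hence the cheapest merge costs an $O(1/(j-k))$ fraction of the routing cost, and these fractions form a harmonic sum.

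The proof in \cite{LMN} takes nine lemmas. It shows that some optimal flow is a forest, pairs up the sources inside that forest, and analyzes phases of minimum cost matchings with optimized meeting points. None of these steps is needed here. Our algorithm differs from theirs and our constant is larger. Since their theorem is phrased for their own algorithm, Appendix~\ref{app} gives a short analysis of that algorithm too. Nothing else depends on the appendix.

We also simplify the other guarantee of \cite{LMN}, their Theorem~2 (Section~\ref{sec:inc}). It concerns \fls on directed networks with one source of unit demand, nondecreasing $a$-Lipschitz costs and paths of at most $M$ edges. They find an $\epsilon$-Nash flow of total cost at most $\epsilon/2$ above the optimum by trying all combinations of $O(a^2M^3/\epsilon^2)$ paths. We show that $\lceil 2aM/\epsilon\rceil$ paths suffice (Theorem~\ref{thm:inc}). Sections~\ref{sec:inc} and~\ref{sec:dec} can be read independently.

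\smallskip
\noindent\textbf{Related Work:}
Meyerson et al.\ \cite{MMP} gave the first $O(\log|S|)$-approximation for Cost-Distance and applied it to facility location with buy-at-bulk edge costs. The idea of placing two merged demands at one of their two locations, with probability proportional to demand, is theirs. Their analysis pairs up the sources by edge-disjoint paths in an optimal tree. Chekuri, Khanna and Naor \cite{CKN} derandomized the algorithm through a linear program, using a separate length function for each source.

The work closest to ours is that of Held and Perner \cite{HP}, who solve Cost-Distance by merging one closest pair at a time. Our algorithm is their merging rule, applied to concave costs and without a sink, and Lemma~\ref{lem:merge} adapts their Lemmas~2 and~5. Theirs is the simplest earlier analysis that we know, but it still goes through matchings. It applies the pairing lemma of \cite{MMP} to an optimal tree, bounds the cost of the resulting matching, charges a block of about $|S|/4$ consecutive merges to that matching, and repeats. To use it for \flc one must also reduce concave costs to affine ones. Lemma~\ref{lem:close} and a harmonic sum replace all of this.

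The remaining tools are also borrowed. Packing disjoint balls is the classical lower bound for Steiner problems and underlies their treatment by LP duality; see \cite{GW} and, for Cost-Distance, \cite{CKN}. Lemma~\ref{lem:close} is a direct form of that idea. Harmonic sums are familiar from greedy algorithms such as that of Klein and Ravi \cite{KR}. From \cite{LMN} we keep the comparison with a solution that has equally many facilities, and the use of Jensen's inequality on each edge. What we add is the observation that these tools suffice, with no tree and no matching.

Recently Gholami and Hajiaghayi \cite{GH} obtained a deterministic logarithmic approximation for the much more general multicommodity nonuniform buy-at-bulk problem, by a considerably longer LP rounding argument. Zhao and Xiao \cite{ZX} obtained a constant factor for facility location when the total cost of every edge is a multiple of one common nondecreasing subadditive function.

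For nondecreasing costs, the search over sparse flows comes from work on Braess's paradox \cite{FKS,DFLS}. Lianeas et al.\ justify it by Barman's approximate Carath\'eodory theorem \cite{Barman}. We keep their search and change only the proof that a good sparse flow exists.

\section{Preliminaries}

An instance consists of a network $G(V,E)$ with $n$ nodes and $m$ edges, a nonempty set $S\subseteq V$ of sources with demands $w_s>0$, continuous cost functions $\ell_e:\reals_{\ge0}\to\reals_{\ge0}$, and opening costs $B_v\ge0$. Paths are simple and may consist of a single node. In running times, an arithmetic operation, an evaluation of some $\ell_e$ and a toss of a biased coin each count as one step.

\smallskip
\noindent\textbf{Cost functions.}
Let $g_e(\lambda)=\lambda\ell_e(\lambda)$ be the total cost of edge $e$ under load $\lambda$. For a path $Q$ let $g_Q(\lambda)=\sum_{e\in Q}g_e(\lambda)$. As in \cite{LMN}, $\ell_e$ is \emph{good} if it is nonincreasing and $g_e$ is nondecreasing and concave. In that case $g_e$ is subadditive, because
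\[
g_e(\lambda+\mu)=\lambda\ell_e(\lambda+\mu)+\mu\ell_e(\lambda+\mu)\le g_e(\lambda)+g_e(\mu).
\]

\noindent\textbf{Flows and costs.}
For $F\subseteq V$, let $\paths_{s,F}$ be the set of paths from $s$ to a node of $F$. A \emph{feasible flow} for $F$ gives these paths values $x_p\ge0$ with $\sum_{p\in\paths_{s,F}}x_p=w_s$ for each $s\in S$. The load of $e$ is $x_e=\sum_{p\ni e}x_p$, and a path $p$ costs $\ell_p(x)=\sum_{e\in p}\ell_e(x_e)$. The routing cost is $RC(x)=\sum_p x_p\ell_p(x)=\sum_e g_e(x_e)$.

\smallskip
\noindent\textbf{Equilibria.}
A path is \emph{used} if all its edges have positive load. A feasible flow is \emph{$\epsilon$-Nash} if $\ell_p(x)\le\ell_{p'}(x)+\epsilon$ whenever $s\in S$, $p,p'\in\paths_{s,F}$ and $p$ is used. It is \emph{Nash} if this holds with $\epsilon=0$.

\smallskip
\noindent\textbf{Solutions and objective.}
A \emph{solution} is a set $F$ with a feasible flow $x$. Its total cost is $RC(x)+\sum_{v\in F}B_v$. \flc minimizes this over all solutions, and \fls over those in which $x$ is Nash.

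\smallskip
\noindent\textbf{Cost-Distance problem.}
Here the network is undirected and connected and has a sink $r\notin S$. Each edge has a price $c_e\ge0$ and a length $l_e\ge0$. One seeks a subgraph connecting $S$ to $r$ that minimizes its total price plus $\sum_s w_s\,l(s,r)$, where $l(s,r)$ is the distance inside the subgraph.

\section{Instances with Nondecreasing Functions}
\label{sec:inc}

In this section the network is directed and has one source $s$, with $w_s=1$. The cost functions are nondecreasing and $a$-Lipschitz, with $a>0$. Let $\paths$ be the set of paths starting at $s$, and let $M\ge1$ bound their number of edges.

We use two textbook facts \cite[Chapters~10 and~11]{Schrijver}. First, for every $s$--$t$ flow $f$ of integer value $N$ there is an integral $s$--$t$ flow $h$ of value $N$ with $\lfloor f_e\rfloor\le h_e\le\lceil f_e\rceil$ on every edge. (No node meets exactly one fractional edge, so the fractional edges, if any, contain an undirected cycle. Push flow around it until an edge becomes integral, and repeat.) Second, such an $h$ is a sum of $N$ unit $s$--$t$ paths and some directed cycles.

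\begin{lemma}\label{lem:round}
Let $x$ be a Nash flow for $F$ and let $N\ge1$ be an integer. There is a feasible flow $\hat x$ for $F$, with all path values multiples of $1/N$, such that every edge $e$ satisfies
\[
x_e=0\ \Rightarrow\ \hat x_e=0
\qquad\text{and}\qquad
|\ell_e(\hat x_e)-\ell_e(x_e)|\le a/N.
\]
\end{lemma}

\begin{proof}
Add an edge from each node of $F$ to a new sink $t$, so that $Nx$ becomes an $s$--$t$ flow of value $N$. Round it to $h$, decompose $h$ and discard the cycles. Let $\hat x$ send $1/N$ along each of the $N$ paths, with $t$ removed. Then $\hat x_e\le\lceil Nx_e\rceil/N$. This gives the first claim, and also $\ell_e(\hat x_e)\le\ell_e(x_e)+a/N$.

It remains to show $\ell_e(\hat x_e)\ge\ell_e(x_e)-a/N$. If $e$ is on no discarded cycle, this follows from $\hat x_e=h_e/N\ge x_e-1/N$. Otherwise $\ell_e(x_e)=0$, and the bound is trivial. To see this, let $\pi(v)$ be the distance from $s$ to $v$ under the edge costs induced by $x$. Since $x$ is Nash, every edge $(u,v)$ with positive load lies on a shortest path from $s$, so it costs $\pi(v)-\pi(u)$. A discarded cycle consists of such edges, so their nonnegative costs sum to zero. \qed
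\end{proof}

\begin{theorem}\label{thm:inc}
Consider \fls on a directed network with one source of unit demand, nondecreasing $a$-Lipschitz cost functions and paths of at most $M$ edges. Let $\epsilon>0$ and $N=\lceil 2aM/\epsilon\rceil$. In time $|\paths|^{N+1}\cdot\mathrm{poly}(n+m)$ one can find a set of facilities and an $\epsilon$-Nash flow for it whose total cost is at most the optimum plus $\epsilon/2$.
\end{theorem}

\begin{proof}
List $\paths$ by backtracking. There are at most $|\paths|^N$ ways to split the demand over $\paths$ in multiples of $1/N$. For each of them, open the last nodes of the paths that receive flow, and test the $\epsilon$-Nash condition by scanning $\paths$. Return the cheapest candidate that passes.

Let $(F,x)$ be optimal. Every used path to $F$ costs $L=RC(x)$, and no path to $F$ costs less. The flow $\hat x$ of Lemma~\ref{lem:round} is a candidate, and it opens a subset of $F$. Passing from $x$ to $\hat x$ changes the cost of any path by at most $aM/N\le\epsilon/2$ and creates no new used path. So under $\hat x$ all paths to $F$ cost at least $L-\epsilon/2$, and the used ones cost at most $L+\epsilon/2$. Thus $\hat x$ passes the test and $RC(\hat x)\le L+\epsilon/2$. \qed
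\end{proof}

Since $aM/\epsilon\le\max\{1,a^2M^3/\epsilon^2\}$, this implies \cite[Theorem~2]{LMN}.

\section{Instances with Nonincreasing Functions}
\label{sec:dec}

We now prove the main theorem. The network is undirected, the cost functions are good, and every facility costs $B$.

\subsubsection{The Algorithm}

The algorithm moves demand between sources. Let $y_s$ be the amount currently at $s$, and call $s$ \emph{active} if $y_s>0$. Define
\[
\delta(y)=\min\big\{\,g_Q(\min\{y_u,y_v\})\ :\ u\ne v\text{ are active and }Q\text{ is a $u$--$v$ path}\,\big\}.
\]

\noindent\textbf{Closest pair merging}
\begin{enumerate}
\item Set $y=w$ and record the current solution.
\item While some path joins two active sources:
\begin{enumerate}
\item Find $u$, $v$ and $Q$ that attain $\delta(y)$.
\item With probability $y_v/(y_u+y_v)$, move all the demand at $u$ along $Q$ to $v$. Otherwise move all the demand at $v$ along $Q$ to $u$.
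\item Record the current solution.
\end{enumerate}
\item Return the cheapest recorded solution.
\end{enumerate}

The \emph{current solution} opens the active sources. It routes each original demand along the walk that this demand has travelled, with cycles removed. The \emph{price} of moving an amount $\lambda$ along $Q$ is $g_Q(\lambda)$. Since every $g_e$ is nondecreasing and subadditive, the current routing cost is at most the sum of the prices so far.

Each merge deactivates exactly one source. Step 2(a) takes one shortest path computation from each active $u$, with lengths $g_e(y_u)$. So the running time is polynomial.

\subsubsection{The Analysis}

We first look at a single merge.

\begin{lemma}\label{lem:merge}
Given $y$, the next merge has expected price at most $2\delta(y)$, and it produces a vector $y'$ with $\E[y']=y$.
\end{lemma}

\begin{proof}
Say $y_u\le y_v$, and put $W=y_u+y_v$. Source $u$ ends up with $W$ with probability $y_u/W$, and with nothing otherwise. The same holds for $v$ with probability $y_v/W$, so $\E[y']=y$. Since the $\ell_e$ are nonincreasing, $y_u\,g_Q(y_v)\le y_v\,g_Q(y_u)$. The expected price is therefore
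\[
\frac{y_v\,g_Q(y_u)+y_u\,g_Q(y_v)}{W}\le\frac{2y_v}{W}\,g_Q(y_u)\le2\delta(y),
\]
as claimed. \qed
\end{proof}

Next we show that if many demands can be routed cheaply to few facilities, then two of them are close. The paths in this lemma are arbitrary.

\begin{lemma}\label{lem:close}
Let $F$ be a set of $k$ nodes, and let $P_s$ be a path from $s$ to $F$ for each $s\in S$. Let $y$ have $j>k$ active sources, and put $Y_e=\sum_{s:\,e\in P_s}y_s$. Then
\[
\delta(y)\le\frac{4}{j-k}\sum_{e\in E}g_e(Y_e).
\]
\end{lemma}

\begin{proof}
The paths of some two active sources end at the same node, so $\delta=\delta(y)$ is finite. Say that an active source $s$ \emph{owns} a node $z$ of $P_s$ if the part $R$ of $P_s$ from $s$ to $z$ has $g_R(y_s)<\delta/2$. No node has two owners $u$ and $v$. Otherwise their two parts would together contain a $u$--$v$ path $Q$ with $g_Q(\min\{y_u,y_v\})<\delta$, because the $g_e$ are nondecreasing.

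Since $|F|=k$, at least $j-k$ active sources $s$ do not own the last node of $P_s$. For each of them, let $R_s$ be the part of $P_s$ from $s$ to the first node that $s$ does not own. Then $g_{R_s}(y_s)\ge\delta/2$. Every edge of $R_s$ has an endpoint owned by $s$, so an edge lies in at most two of the paths $R_s$. Finally, $y_s\le Y_e$ for $e\in R_s$. Summing over these sources,
\[
(j-k)\,\frac{\delta}{2}\ \le\ \sum_s\sum_{e\in R_s}g_e(y_s)\ \le\ 2\sum_{e\in E}g_e(Y_e),
\]
which proves the lemma. \qed
\end{proof}

Adding up the merges gives the theorem.

\begin{theorem}\label{thm:main}
For \flc on undirected networks with good cost functions and a common opening cost, closest pair merging runs in polynomial time and returns a solution whose expected total cost is at most $8H_{|S|}=O(\log|S|)$ times the optimum.
\end{theorem}

\begin{proof}
Let $(F,x)$ be any solution and let $k=|F|$. If $k\ge|S|$, the first recorded solution costs $|S|B\le kB$ and we are done. So let $k<|S|$. While more than $k$ sources are active, two of them are connected to the same node of $F$, so the algorithm goes on. For $k<j\le|S|$, let $y^j$ be the vector $y$ when exactly $j$ sources are active. Lemma~\ref{lem:merge} gives $\E[y^j]=w$.

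Independently of the algorithm, draw for each source $s$ a path $P_s$, equal to $p\in\paths_{s,F}$ with probability $x_p/w_s$. The load $Y^j_e=\sum_{s:\,e\in P_s}y^j_s$ has expectation $\sum_s w_s\Pr[e\in P_s]=x_e$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E\Big[\sum_e g_e(Y^j_e)\Big]\le\sum_e g_e(x_e)=RC(x).
\end{equation}
By Lemmas~\ref{lem:merge} and~\ref{lem:close}, the merge made when $j$ sources are active has expected price at most $8RC(x)/(j-k)$. So the solution recorded with $k$ active sources has expected total cost at most
\[
kB+\sum_{j=k+1}^{|S|}\frac{8\,RC(x)}{j-k}\ =\ kB+8H_{|S|-k}\,RC(x)\ \le\ 8H_{|S|}\big(kB+RC(x)\big).
\]
The returned solution costs no more. \qed
\end{proof}

The merges depend on neither $k$ nor $B$. One run therefore also serves the $k$-median variant of \cite{LMN}, for every feasible $k$. The same argument handles a fixed sink, which reproves guarantees that go back to \cite{MMP}.

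\begin{corollary}\label{cor:sink}
Expected ratio $8H_{|S|}$ is achievable in polynomial time for the Cost-Distance problem, and for \flc on undirected networks with good cost functions and arbitrary opening costs.
\end{corollary}

\begin{proof}
Both problems amount to routing all demands to one node $r\notin S$ at minimum cost $\sum_e g_e(x_e)$, where $g_e(0)=0$. For Cost-Distance, take $g_e(\lambda)=c_e+l_e\lambda$ for $\lambda>0$. For \flc, join each node $v$ to a new node $r$ by an edge with $g_{vr}(\lambda)=B_v$ for $\lambda>0$; using this edge means opening $v$. These functions are nondecreasing and concave, and $g_e(\lambda)/\lambda$ is nonincreasing. They may jump at $0$, but we never used continuity.

Treat $r$ as one more active source, with $y_r=\infty$, so that in a merge with $r$ the other source always moves. Merge until only $r$ is active. A merge with $r$ has price $\delta(y)$ and only lowers $y$ on $S$. Hence $\E[y^j_s]\le w_s$ for $s\in S$, which still gives \eqref{eq:jensen} for any flow $x$ to $r$. Lemma~\ref{lem:close} applies with $F=\{r\}$ and with $P_r$ the path without edges. Summing over $j=2,\dots,|S|+1$ bounds the expected cost by $8H_{|S|}RC(x)$. \qed
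\end{proof}

\section{Conclusion and Unsplittable Demands}

Both guarantees of \cite{LMN} have elementary proofs, one by rounding a flow and the other by counting the initial edges of paths. Closest pair merging sends each demand along a single path, yet it is compared with arbitrary flows. So Theorem~\ref{thm:main} also holds when demands may not be split. The algorithm is randomized, and our argument does not by itself yield a deterministic one; \cite{CKN,GH} obtain deterministic algorithms through linear programming.

\appendix

\section{On the Matching Algorithm of Lianeas, Mertzanidis and Nikolidaki}
\label{app}

We keep the assumptions of Section~\ref{sec:dec} and prove the logarithmic guarantee for the algorithm of \cite{LMN} itself. That algorithm computes matchings, so here we do use the pairing argument of \cite{MMP}. We still need no information about optimal flows.

Let $d_\lambda(u,v)$ be the minimum of $g_Q(\lambda)$ over all $u$--$v$ paths $Q$. For active sources $u$ and $v$, with $W=y_u+y_v$, put
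\[
K(u,v)=\min_{z\in V}\Big\{d_{y_u}(u,z)+d_{y_v}(v,z)+\frac{y_u}{W}\,d_W(z,u)+\frac{y_v}{W}\,d_W(z,v)\Big\}.
\]
The algorithm tries every number $k$ of facilities and keeps the best outcome. While $j>k$ sources are active, it runs a phase. The phase computes a matching of $\max\{1,\lfloor(j-k)/2\rfloor\}$ pairs with minimum total $K$. Each pair moves to its minimizing node $z$, and from there to $u$ with probability $y_u/W$ and to $v$ otherwise. The expected price of the phase is thus the cost of the matching, and the phase preserves $\E[y]$.

\begin{lemma}\label{lem:match}
In the setting of Lemma~\ref{lem:close}, there are at least $\lceil(j-k)/2\rceil$ disjoint pairs of active sources with total $K$ at most $2\sum_e g_e(Y_e)$.
\end{lemma}

\begin{proof}
Grow a forest with $k$ trees, starting from the roots $F$. Take the active sources in order of nonincreasing $y_s$, and for each add $P_s$ up to its first node already in the forest. Suppose that edge $e$ was added for source $t$ and lies between an active source $s$ and its root. Then $s$ was not taken before $t$, so $y_s\le y_t\le Y_e$.

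In each tree, pair up all active sources but at most one, so that the tree paths joining the pairs have as few edges as possible in total. This gives at least $\lceil(j-k)/2\rceil$ pairs. Their paths are edge-disjoint: if two shared an edge, pairing the two ends on each side of it would lower the total. An edge $e$ on the path of a pair $u,v$ separates one of the two from the root, so $\min\{y_u,y_v\}\le Y_e$. Hence the values $d_{\min\{y_u,y_v\}}(u,v)$ of the pairs sum to at most $\sum_e g_e(Y_e)$.

Finally, if $y_u\le y_v$, the choice $z=v$ gives $K(u,v)\le2d_{y_u}(u,v)$, because $(y_u/W)\,g_e(W)\le g_e(y_u)$ on every edge. \qed
\end{proof}

Now let $(F,x)$ be any solution and let $k=|F|$. As before we may assume $k<|S|$. Draw the paths $P_s$ as in the proof of Theorem~\ref{thm:main}. At the start of every phase $\E[y]=w$, so \eqref{eq:jensen} holds, and by Lemma~\ref{lem:match} the phase has expected price at most $2RC(x)$. A phase turns $j-k$ into $\lceil(j-k)/2\rceil$ if $j-k\ge2$, and into $0$ if $j-k=1$. So there are at most $\lceil\log_2|S|\rceil+1$ phases, and the expected total cost is at most $kB+2(\lceil\log_2|S|\rceil+1)\,RC(x)$. This proves Theorem~5 of \cite{LMN} for their algorithm.

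\end{document}
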